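# Minimal Linear Parameterizations of Continuous-Time MIMO Systems with Unknown Observability Indices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how many unknowns are needed by an input–output model that is affine in its parameters, is built from fixed rational filters, and describes exactly every minimal linear plant with $n$ states, $m$ inputs and $p$ outputs. Such models underlie the non-minimal realizations of data-driven output-feedback control. If the model must express the output as a strictly proper filtering of the input–output signals, as in the realization based on Kreisselmeier's filter, we prove that the minimum is exactly $n(mp+1)$. If the model may be implicit, the minimum is $nm\ln\min(n,p)+O(n(m+p))$. For $m=p\le n$, the count therefore falls from order $np^2$ to $np(\ln p+O(1))$, and no choice of filters, of any order, removes the logarithm. Finally, we show that a model within $O(n(m+p))$ of the minimum yields a stabilizing controller from one noise-free, sufficiently exciting experiment.

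## I. Introduction

Models that depend linearly on their unknowns have long been central to adaptive observers and adaptive control [1], [2], since fitting them to data is a least-squares problem. For multi-input multi-output (MIMO) systems, their size depends on the available structural information. The plants of order $n$ form a manifold of dimension $n(m+p)$ [3], and that many parameters suffice once the observability index of each output is known. However, no continuous canonical form covers all plants when $m,p\ge2$ [4]. One must either choose among many structures [5] or use a single larger model, such as the common-denominator model with $n(mp+1)$ coefficients [6].

The same issue arises in data-driven control. In *discrete time*, output-feedback designs use non-minimal realizations made of shifted inputs and outputs [7], [8]. In *continuous time*, Bosso et al. [9] introduced canonical non-minimal realizations, in which only the output matrix is unknown, and constructed them for plants with a uniform observability index. Gao et al. [10] removed this restriction by means of Kreisselmeier's filter, and pointed out the resulting excess of coordinates. Their output matrix has $pn^2(m+p)$ entries, which act through $np(m+p)$ coefficients. Chen et al. [11] then showed that only $n(m+1)$ filtered signals are independent. In [12], they generated that many signals directly with a random filter, which leaves $np(m+1)$ entries in the output matrix.

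All these single models have at least $nmp$ unknowns. To the best of our knowledge, no lower bound on their number beyond $n(m+p)$ is available. This paper determines the cost of not knowing the observability indices, with the following contributions.

**C1** We prove that an *explicit* model, namely one in predictor form, needs exactly $n(mp+1)$ parameters to cover all minimal plants of order $n$. Hence no redesign of the filter reduces the count $np(m+p)$ of [10] by more than a factor $1+p/m$.

**C2** We prove that, when *implicit* models are allowed, the minimum $d^\star$ satisfies
$$
nmH_{\min(n,p)}-4n(m+p)\ \le\ d^\star\ \le\ nmH_{\min(n,p)}+2np,
$$
where $H_r=1+\frac12+\dots+\frac1r$. For fixed $n$ and $p$, we also obtain the exact cost per input:
$$\lim_{m\to\infty}\frac{d^\star}{m}=\sum_{k=1}^p\Big\lfloor \frac nk\Big\rfloor .$$
The lower bounds in C1 and C2 also apply to random designs that succeed with probability one for each plant.

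**C3** We implement an implicit model with $d^\star+O(n(m+p))$ parameters on Kreisselmeier's filter. It provides a stabilizable realization of every minimal plant of order $n$, and a stabilizer from noise-free data under an excitation condition on the input.

The harmonic sum comes from the elementary fact that the $k$-th largest part of a partition of $n$ is at most $n/k$. A similar count appears for graphs that contain all small trees [13]. The main task here is to prove that the sum remains unavoidable when the equations are mixed and filtered in arbitrary ways.

*Notation.* We write $\partial=\mathrm d/\mathrm dt$, in the sense of distributions, and $\mathrm e_i$ for the standard basis vectors. The rank of a rational matrix is taken over $\mathbb R(s)$. Throughout,
$$
\nu_k:=\lfloor n/k\rfloor,\qquad S:=\sum_{k=1}^p\nu_k,\qquad r:=\min(n,p),\qquad \rho:=\min(m,r),
$$
so that $S\le nH_r$. We use the following facts on semialgebraic sets [14, Chs. 2 and 9]:

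- A set defined by polynomial inequalities and quantifiers is semialgebraic.
- Projections do not increase dimension.
- The dimension of a set is at most that of its projection plus the largest dimension of a fiber.
- A set with empty interior has positive codimension and measure zero.

## II. Problem Statement

Consider the plant
$$
\dot x=Ax+Bu,\qquad y=Cx, \tag{1}
$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $y\in\mathbb R^p$. Let $G(s):=C(sI-A)^{-1}B$ and $a(s):=\det(sI-A)$. As in [10], the only prior information consists of $n,m,p$ and the following property.

**Assumption 1.** *The triple $(A,B,C)$ is controllable and observable.*

Thus $G$ ranges over the strictly proper $p\times m$ real rational matrices of McMillan degree $n$.

**Definition 1.** *A linear model with $d$ parameters is a family*
$$
[D_\theta\ \ N_\theta]=[D_0\ \ N_0]+\sum_{i=1}^d\theta_i[D_i\ \ N_i],\qquad\theta\in\mathbb R^d, \tag{2}
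$$
*where $D_i$ and $N_i$ are fixed real rational matrices of sizes $q\times p$ and $q\times m$, for some $q$. The vector $\theta$ represents $G$ if*
$$
D_\theta G=N_\theta,\qquad \operatorname{rank}D_\theta=p. \tag{3}
$$
*The model is universal if every plant satisfying Assumption 1 is represented by some $\theta$. It is explicit if $q=p$ and both $D_\theta-I_p$ and $N_\theta$ are strictly proper for all $\theta$.*

The model equation is $D_\theta y=N_\theta u$, and the rank condition says that this equation determines $G$. In the explicit case, it takes the predictor form $y=(I-D_\theta)y+N_\theta u$. We place no limit on the order of the filters $D_i,N_i$. Moreover, $\theta$ need not be unique or depend continuously on the plant.

**Problem 1.** *Find the least number $d^\star$ of parameters of a universal linear model, and the least number $d^\star_{\rm e}$ for a universal explicit model.*

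## III. Kreisselmeier's Filter and Explicit Models

### A. The Filter as a Linear Model

The canonical non-minimal realizations of [9], [10] have the form
$$
\dot\xi=F_\xi\xi+B_\xi u+L_\xi y,\qquad y=C_\xi\xi, \tag{4}
$$
where the user chooses $(F_\xi,B_\xi,L_\xi)$ and only $C_\xi$ depends on the plant. System (4) realizes $G$ if and only if $DG=N$, where
$$
D=I_p-C_\xi(sI-F_\xi)^{-1}L_\xi,\qquad N=C_\xi(sI-F_\xi)^{-1}B_\xi. \tag{5}
$$
Hence a $d$-dimensional affine set of matrices $C_\xi$ defines an explicit model with $d$ parameters.

The filter used in [10] is $\dot M=FM+[y^\top\otimes I_n\ \ u^\top\otimes I_n]$. Take $F=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ with distinct $\lambda_j<0$, and $M(0)=0$. The entries of $M$ that are not structurally zero then obey
$$
\dot\xi_j=\lambda_j\xi_j+\operatorname{col}(y,u),\qquad j=1,\dots,n. \tag{6}
$$
In (5), both $I_p-D$ and $N$ have the denominator $f(s):=\prod_{j=1}^n(s-\lambda_j)$. Their numerators contain $np(m+p)$ coefficients.

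### B. The Smallest Explicit Model

**Theorem 1.** *It holds that $d^\star_{\rm e}=n(mp+1)$. In particular, fix any filter $(F_\xi,B_\xi,L_\xi)$. An affine set of matrices $C_\xi$ with which (4) realizes every plant satisfying Assumption 1 has dimension at least $n(mp+1)$.*

*Proof.* The upper bound is the classical common-denominator model $D=(a/f)I_p$, $N=Q/f$. Here $a$ is any monic polynomial of degree $n$, and $Q$ is any $p\times m$ polynomial matrix of degree less than $n$.

For the lower bound, take a universal explicit model and let $G_0:=s^{-n}\mathrm e_1\mathrm e_1^\top$. The affine map $\Psi(\theta):=N_\theta-D_\theta G_0$ vanishes at some $\theta$, so its image is a linear space of dimension at most $d$. If $\theta$ represents $G$, then $\Psi(\theta)=D_\theta(G-G_0)$. Since $D_\theta(\infty)=I_p$, this matrix has the same leading term at infinity as $G-G_0$.

For $l=1,\dots,n$, $i=1,\dots,p$ and $j=1,\dots,m$, consider the plants
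$$
\frac{2(s+1)^{n-l}}{s^n}\,\mathrm e_i\mathrm e_j^\top
\qquad\text{and}\qquad
\frac{1}{s^n-s^{n-l}}\,\mathrm e_1\mathrm e_1^\top. \tag{7}
$$
All have McMillan degree $n$. For the first family, the leading term of $G-G_0$ is $2\mathrm e_i\mathrm e_j^\top s^{-l}$ if $l<n$, and $(2\mathrm e_i\mathrm e_j^\top-\mathrm e_1\mathrm e_1^\top)s^{-n}$ if $l=n$. For the second, it is $\mathrm e_1\mathrm e_1^\top s^{-n-l}$.

At each power of $s$, these leading coefficients are linearly independent. The image of $\Psi$ therefore contains $nmp+n$ independent elements. ∎

## IV. Implicit Models of Harmonic Size

We now show that allowing $D_\theta(\infty)$ to depend on the plant changes the order of magnitude of the answer.

### A. Construction of the Model

For an observable pair $\pi=(C,A)$, define the set of polynomial rows
$$
\mathcal M_\pi:=\Big\{v=\sum_jv_js^j\in\mathbb R[s]^{1\times p}:\ \sum_jv_jCA^j=0\Big\}.
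$$
It is cut out by $n$ linear equations and is invariant under changes of state coordinates. The strictly proper part of $vC(sI-A)^{-1}$ is $(\sum_jv_jCA^j)(sI-A)^{-1}$. Under Assumption 1, it follows that
$$
v\in\mathcal M_\pi\iff vC(sI-A)^{-1}\text{ is polynomial}\iff vG\text{ is polynomial}. \tag{8}
$$

We recall a standard fact on left coprime matrix fractions [6, Ch. 6]. The set $\mathcal M_\pi$ consists of the polynomial combinations of the rows $\bar v_1,\dots,\bar v_p$ of a row-reduced matrix $\bar P$ with $\det\bar P=a$. The row degrees $n_1\ge\dots\ge n_p\ge0$ are the observability indices and sum to $n$. In particular,
$$
n_k\le\nu_k. \tag{9}
$$

By (9), equations of degrees $\nu_1,\dots,\nu_p$ suffice for all plants. The next lemma also removes most of the coefficients that multiply $y$.

**Lemma 1.** *Let $\mathcal V$ be a finite-dimensional real vector space. To each observable pair $\pi$, assign a subspace $\mathcal V_\pi\subseteq\mathcal V$ of codimension at most $c$ and an algebraic set $\mathcal Z_\pi\subsetneq\mathcal V_\pi$. Suppose that both are invariant under changes of state coordinates, and that $\{(\pi,v):v\in\mathcal V_\pi\setminus\mathcal Z_\pi\}$ is semialgebraic. Then, for almost every affine map $\omega:\mathbb R^{c+np}\to\mathcal V$, the image of $\omega$ meets $\mathcal V_\pi\setminus\mathcal Z_\pi$ for all $\pi$.*

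*Proof.* Fix $\pi$, and say that $\omega$ *fails* if its image misses $\mathcal V_\pi\setminus\mathcal Z_\pi$. Write $\mathcal V=\mathcal V_\pi\oplus\mathcal V'$ and, accordingly, $\omega=(\omega_1,\omega_2)$. Since $\dim\mathcal V'\le c$, the maps $\omega_2$ that are not onto form a set of codimension at least $np+1$.

If $\omega_2$ is onto, its zero set contains $np+1$ affinely independent points. Evaluation of $\omega_1$ at these points is a linear surjection onto $\mathcal V_\pi^{\,np+1}$. Failure forces the result into $\mathcal Z_\pi^{\,np+1}$, which has codimension at least $np+1$. Thus the maps that fail for this $\pi$ have codimension at least $np+1$.

It remains to let $\pi$ vary. Denote the rows of $C$ by $C_i$. By observability, there are integers $l_i\ge0$ such that the rows $C_iA^j$, $0\le j<l_i$, form a basis. In the corresponding coordinates, $n$ rows of $\operatorname{col}(C,A)$ are unit vectors determined by $(l_1,\dots,l_p)$, and only $p$ rows are free. Hence it suffices to let $\pi$ range over a semialgebraic set of dimension at most $np$. The maps that fail for some $\pi$ then form a semialgebraic set of positive codimension. ∎

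**Lemma 2.** *It holds that $d^\star\le mS+2np$.*

*Proof.* Let $\mathcal V$ be the space of $p\times p$ polynomial matrices whose $k$-th row has degree at most $\nu_k$. Let $\mathcal V_\pi$ consist of those with all rows in $\mathcal M_\pi$, and let $\mathcal Z_\pi$ consist of the elements of $\mathcal V_\pi$ with zero determinant. By (9), $\bar P\in\mathcal V_\pi\setminus\mathcal Z_\pi$, so Lemma 1 applies with $c=np$.

Let $D_\theta$ range over the image of the resulting map $\omega$, which takes $2np$ parameters. Let $N_\theta$ range independently over the polynomial matrices whose $k$-th row has degree less than $\nu_k$, which takes $mS$ parameters.

Given a plant, choose $D_\theta\in\mathcal V_\pi\setminus\mathcal Z_\pi$. By (8), $D_\theta G$ is polynomial. Since $G$ is strictly proper, its $k$-th row has degree less than $\nu_k$. It is therefore an admissible value of $N_\theta$. ∎

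### B. Lower Bound for Arbitrary Filters

The idea is to test the model on plants with $k$ observability indices of size at least $\nu_k$. Each such family requires about $nm$ parameters. We show that families with sufficiently different values of $k$ can share only part of them.

For $k=1,\dots,\rho$, fix a $k\times k$ diagonal matrix $\Delta_k$ whose diagonal entries are powers of $s$, with exponents at least $\nu_k$ and summing to $n$. Let $\mathcal X_k$ be the space of $k\times m$ polynomial matrices of degree less than $\nu_k$, and set
$$
G_X:=\Omega_kX,\qquad \Omega_k:=\begin{bmatrix}\Delta_k^{-1}\\0_{(p-k)\times k}\end{bmatrix},\qquad X\in\mathcal X_k. \tag{10}
$$
If $\operatorname{rank}X(0)=k$, then $\Delta_k$ and $X$ are left coprime, so $G_X$ has McMillan degree $n$. Every universal model thus satisfies the following condition.

**Condition 1.** *For each $k\le\rho$, the model represents $G_X$ for all $X$ in some nonempty open subset of $\mathcal X_k$.*

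Let $\mathcal N:=\operatorname{span}_{\mathbb R}\{N_1,\dots,N_d\}$. We first exhibit many elements of this space.

**Lemma 3.** *Under Condition 1, for each $k\le\rho$ there exist $X_k\in\mathcal X_k$, a $q\times k$ rational matrix $U_k$ of rank $k$, and a linear map $V_k:\mathcal X_k\to\operatorname{span}_{\mathbb R}\{D_1\Omega_k,\dots,D_d\Omega_k\}$ such that*
$$
U_kX+V_k(X)X_k\in\mathcal N\qquad\text{for all }X\in\mathcal X_k. \tag{11}
$$

*Proof.* Clear denominators in $D_\theta\Omega_kX=N_\theta$ and compare coefficients. This gives a finite real system $\Phi(X)\theta=b(X)$, with $\Phi$ and $b$ affine in $X$.

In the open set of Condition 1, choose $X_k$ to maximize $\operatorname{rank}\Phi$, and let $\theta^0$ represent $G_{X_k}$. Near $X_k$, the system is solvable and $\Phi$ has constant rank. Its pseudoinverse $\Phi^\dagger$ is then smooth, and
$$
\theta(X):=\theta^0+\Phi(X)^\dagger\big(b(X)-\Phi(X)\theta^0\big)
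$$
is a smooth solution with $\theta(X_k)=\theta^0$.

Differentiate the identity $N_{\theta(X)}=D_{\theta(X)}\Omega_kX$ at $X_k$. If $\theta'[X]$ denotes the derivative of $\theta$ in the direction $X$, we obtain
$$
\sum_{i=1}^d\theta_i'[X]N_i=D_{\theta^0}\Omega_kX+\Big(\sum_{i=1}^d\theta_i'[X]D_i\Omega_k\Big)X_k .
$$
This is (11), and $U_k:=D_{\theta^0}\Omega_k$ has rank $k$ by (3). ∎

The matrices $U_k$ may be unrelated to one another and may have any degree. To compare them, we expand at a common point. Choose a real $s_0\ne0$ that is not a pole of any $D_i$ or $N_i$, and at which every $U_k(s_0)$ has rank $k$. This excludes finitely many points.

Next, choose $W\in\mathbb R^{\rho\times q}$ such that, for every $k\le\rho$, the first $k$ rows of $WU_k(s_0)$ form an invertible matrix. Such a $W$ exists because each of these determinants is a nonzero polynomial in $W$.

For integers $l\ge0$, define the decreasing sequence of subspaces
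$$
\mathcal N(l):=\{N\in\mathcal N:\ \text{row }i\text{ of }WN\text{ vanishes at }s_0\text{ to order at least }\min(l,\nu_i),\ \ i=1,\dots,\rho\}.
$$
Capping the order in row $i$ at $\nu_i$ keeps small the cost of discarding the unknown term $V_k(X)X_k$.

**Lemma 4.** *Under Condition 1, for $k\le\rho$ and $0\le l\le\nu_k$,*
$$
\dim\mathcal N(l)-\dim\mathcal N(\nu_k)\ \ge\ km(\nu_k-l)-kn\Big(1+\ln\frac\rho k\Big). \tag{12}
$$

*Proof.* The matrices $X\in\mathcal X_k$ divisible by $(s-s_0)^l$ form a space of dimension $km(\nu_k-l)$. Let $\mathcal Y$ be the subspace on which, for each $i\le\rho$, row $i$ of $WV_k(X)$ vanishes at $s_0$ to order at least $\min(\nu_k,\nu_i)$. Since $V_k(X)$ has only $k$ columns, the number of linear conditions imposed is
$$
k\sum_{i=1}^\rho\min(\nu_k,\nu_i)\le k\Big(n+\sum_{i=k+1}^\rho\frac ni\Big)\le kn\Big(1+\ln\frac\rho k\Big).
$$
Hence $\dim\mathcal Y$ is at least the right-hand side of (12).

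For $X\in\mathcal Y$, the matrix in (11) belongs to $\mathcal N(l)$. Suppose that it also belongs to $\mathcal N(\nu_k)$. Since $\nu_i\ge\nu_k$ for $i\le k$, the first $k$ rows of $WU_kX$ vanish at $s_0$ to order at least $\nu_k$. By the choice of $W$, so does $X$. As $\deg X<\nu_k$, we get $X=0$.

Thus (11) induces an injective linear map from $\mathcal Y$ to $\mathcal N(l)/\mathcal N(\nu_k)$. ∎

We can now state the main result.

**Theorem 2.** *For all $n,m,p\ge1$,*
$$
\max\big\{n(m+p),\ \ mS-nr^2,\ \ nmH_r-4n(m+p)\big\}\ \le\ d^\star\ \le\ mS+2np. \tag{13}
$$
*Consequently,*
$$
\tfrac16\,n(p+mH_r)\le d^\star\le2n(p+mH_r),
$$
*and $d^\star/m\to S$ as $m\to\infty$ with $n$ and $p$ fixed.*

*Proof.* The upper bound is Lemma 2. Consider a universal model with $d$ parameters.

*First lower bound.* Consider the semialgebraic set of all $(\theta,A,B,C)$ such that the triple is minimal and $\theta$ represents its transfer matrix. By (3), the fiber over each $\theta$ is empty or a single similarity class, so this set has dimension at most $d+n^2$. It projects onto the minimal triples, which form an open set of dimension $n^2+n(m+p)$. Hence $d\ge n(m+p)$.

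*Combining the test families.* Let $\mathcal K=\{k_1<\dots<k_t\}$ be a set of positive integers with $k_t=\rho$. Apply (12) to each $k_j$, with $l=\nu_{k_{j+1}}$ for $j<t$ and $l=0$ for $j=t$. The left-hand sides telescope to at most $\dim\mathcal N\le d$. Summation by parts on the right gives
$$
d\ \ge\ m\sum_{i=1}^\rho\nu_{\bar k(i)}-n\sum_{k\in\mathcal K}g(k),\qquad g(k):=k\Big(1+\ln\frac\rho k\Big), \tag{14}
$$
where $\bar k(i)$ is the least element of $\mathcal K$ that is at least $i$. The function $g$ is increasing on $(0,\rho]$, and $g(\rho)=\rho$.

*Second lower bound.* If $m\ge r$, then $\rho=r$, and (14) with $\mathcal K=\{1,\dots,r\}$ yields $d\ge mS-nr^2$. If $m<r$, this bound is trivial because $S\le nr$.

*Third lower bound.* Take $\mathcal K=\{\lfloor\rho/j^2\rfloor:\ 1\le j\le\sqrt\rho\}$. Then
$$
\sum_{k\in\mathcal K}g(k)\le\rho\sum_{j\ge1}\frac{1+2\ln j}{j^2}<4\rho,
$$
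since the series equals $3.52\ldots$ Given $i\le\rho$, let $j=\lfloor\sqrt{\rho/i}\rfloor$. We have $\lfloor\rho/j^2\rfloor\ge i$, so $\bar k(i)\le\rho/j^2$. Using $j\ge\sqrt{\rho/i}-1\ge0$, we find
$$
\nu_{\bar k(i)}\ge\frac{nj^2}\rho-1\ge n\Big(\frac1i-\frac2{\sqrt{\rho i}}+\frac1\rho\Big)-1 .
$$
Since $\sum_{i\le\rho}i^{-1/2}\le2\sqrt\rho$ and $\rho\le n$, the sum over $i$ is at least $n(H_\rho-4)$. Thus (14) gives
$$
d\ge nmH_\rho-4n(m+\rho).
$$
If $\rho<r$, then $\rho=m$ and $m(H_r-H_\rho)\le r-\rho$. In all cases, $d\ge nmH_r-4n(m+r)$, which completes the proof of (13).

Adding five times the first lower bound to the third gives $6d^\star\ge nmH_r+np$. The remaining claims follow from (13) and $S\le nH_r$. ∎

**Example 1.** Let $n=6$ and $p=3$. The index lists $(6,0,0)$, $(3,3,0)$ and $(2,2,2)$ all lie below $(\nu_1,\nu_2,\nu_3)=(6,3,2)$, and $S=11$. Theorem 2 gives $11m-54\le d^\star\le11m+36$. For large $m$, an input thus costs $6$ parameters if the indices are known, $11$ in the best implicit model, and $18$ in the best explicit one.

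**Remark 1.** The output matrix in [10, Lemma 3] has the form $\vartheta^\top\otimes CT^{-1}$, with $\vartheta\in\mathbb R^{n(m+p)}$. It is therefore *bilinear* in only $n(m+2p)$ unknowns. Theorem 2 shows that no linear reparameterization stays within a universal constant factor of this count.

**Remark 2 (Random models).** Suppose that a model with $d$ parameters is drawn at random, measurably, and represents each given plant with probability one. By Fubini's theorem, almost every draw represents the finitely many plants used in Theorem 1, almost every plant in each family (10), and almost every minimal triple. The represented sets are semialgebraic, so they have nonempty interior. This is all that the proofs use. Hence the lower bounds also cover randomized filters such as that of [12].

**Remark 3 (Full-rank $B$ and $C$).** The test plants may have redundant inputs or outputs, but this is not essential. Let $n>n_0:=\max(m,p)$. Fix a minimal plant $G_1$ of order $n_0$, with input and output matrices of ranks $m$ and $p$, and with poles of modulus greater than one.

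Suppose that (2) represents all minimal plants of order $n$ with $\operatorname{rank}B=m$ and $\operatorname{rank}C=p$. Then $[D_\theta\ \ N_\theta-D_\theta G_1]$ represents all minimal plants of order $n-n_0$ with poles in the closed unit disk. These include all test plants of that order and an open set of triples. The lower bounds therefore persist with $n-n_0$ in place of $n$.

**Remark 4 (Generic plants).** A dense set of plants can be covered with $n(m+p)$ parameters, but only by a model that degenerates. If $d+1<d^\star$, the model spanned linearly by $[D_i\ N_i]$, $i=0,\dots,d$, misses some minimal plant. Let $\theta^j$ represent plants whose triples converge to it. At every real $s$ that is not a pole of the $D_i$, the smallest singular value satisfies
$$
\frac{\sigma_{\min}(D_{\theta^j}(s))}{1+|\theta^j|}\to0 .
$$
Otherwise, a limit point of $(1,\theta^j)/(1+|\theta^j|)$ would represent the missing plant.

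## V. Data-Driven Stabilization with the Reduced Model

A vector $\theta$ that represents $G$ may introduce unstable hidden modes. We now enlarge the model of Lemma 2 slightly, so that these modes can be assigned by solving a linear equation.

### A. A Model with Assignable Hidden Modes

Let $\delta_1:=n$ and $\delta_k:=\nu_{k-1}$ for $2\le k\le p$, and set $\kappa:=\sum_k\delta_k-n$. Let $\mathcal V$ be the space of tuples $(v_2,\dots,v_p)$ of polynomial rows with $\deg v_k\le\delta_k$, and let $\mathcal V_\pi:=\mathcal V\cap\mathcal M_\pi^{\,p-1}$. We call a tuple in $\mathcal V_\pi$ *assignable* if
$$
\{\det\operatorname{col}(v_1,\dots,v_p):\ v_1\in\mathcal M_\pi,\ \deg v_1\le n\}=\{a\psi:\ \psi\in\mathbb R[s],\ \deg\psi\le\kappa\}. \tag{15}
$$

**Lemma 5.** *For almost every affine map $\omega:\mathbb R^{2np-n}\to\mathcal V$, the image of $\omega$ contains an assignable tuple for every observable pair $\pi$.*

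*Proof.* The inclusion $\subseteq$ in (15) always holds, because the determinant is a multiple of $\det\bar P=a$ and has degree at most $n+\kappa$. Equality means that a linear map of $v_1$ has rank $\kappa+1$. Hence the tuples that are not assignable form an algebraic subset $\mathcal Z_\pi$ of $\mathcal V_\pi$.

To see that $\mathcal Z_\pi\ne\mathcal V_\pi$, set $\gamma_k:=\delta_k-n_k\ge0$ and
$$
v_k:=s^{\gamma_k}\bar v_k-\bar v_{k-1},\qquad k=2,\dots,p.
$$
By (9), $\deg v_k\le\delta_k$. For $v_1=\sum_jh_j\bar v_j$ with $\deg h_j\le\gamma_j$, we have $\deg v_1\le n$ and
$$
\det\operatorname{col}(v_1,\dots,v_p)=a\sum_{j=1}^ph_j\,s^{\gamma_{j+1}+\dots+\gamma_p}.
$$
The sum ranges over all polynomials of degree at most $\sum_j\gamma_j=\kappa$, so this tuple is assignable.

Condition (15) is semialgebraic and does not depend on the state coordinates. The claim follows from Lemma 1 with $c=n(p-1)$. ∎

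Fix such an $\omega$, which depends on neither the plant nor the data. Define polynomial matrices $P_\theta$ and $Q_\theta$, of sizes $p\times p$ and $p\times m$, as follows:

- The first row of $P_\theta$ is free, of degree at most $n$.
- The other rows of $P_\theta$ range over the image of $\omega$.
- Row $k$ of $Q_\theta$ is free, of degree less than $\delta_k$.

With $f_k(s):=\prod_{j\le\delta_k}(s-\lambda_j)$, our model is
$$
[D_\theta\ \ N_\theta]:=\operatorname{diag}(f_1,\dots,f_p)^{-1}[P_\theta\ \ Q_\theta]. \tag{16}
$$
Its number of parameters is
$$
p(n+1)+(2np-n)+m\sum_k\delta_k\ \le\ mS+nm+4np. \tag{17}
$$

From now on, $(F_\xi,B_\xi,L_\xi)$ denotes the filter (6), with state $\xi=\operatorname{col}(\xi_1,\dots,\xi_n)$. Partial fractions give constant matrices $E_\theta$ and $J_\theta$, affine in $\theta$, such that
$$
D_\theta=E_\theta-J_\theta(sI-F_\xi)^{-1}L_\xi,\qquad N_\theta=J_\theta(sI-F_\xi)^{-1}B_\xi. \tag{18}
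$$
Thus the only change with respect to (4) is that the output equation becomes $E_\theta y=J_\theta\xi$.

### B. Parameters Compatible with the Input–Output Data

Suppose that a noise-free trajectory $(u,y)$ of (1) is recorded on $[0,t_{\tt D}]$, with $u$ piecewise continuous and $x(0)$ unknown.

**Assumption 2.** *No nonzero polynomial row $w$ of degree less than $2n$ satisfies $w(\partial)u=0$ on $(0,t_{\tt D})$.*

This holds, for instance, if each input is a sum of $n$ nonzero sinusoids and all $nm$ frequencies are positive and distinct.

Following [9], [10], we account for the unknown initial state through $\chi(t):=\operatorname{col}(e^{\lambda_1t},\dots,e^{\lambda_nt})$. Define the residual $\varepsilon_\theta:=E_\theta y-J_\theta\xi$.

**Lemma 6.** *Let Assumption 1 hold. If $D_\theta G=N_\theta$, then along any solution of (1), (6) we have $\varepsilon_\theta=\Gamma\chi$ for some constant matrix $\Gamma$. Conversely, if $\varepsilon_\theta=\Gamma\chi$ along a solution satisfying Assumption 2, then $D_\theta G=N_\theta$.*

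*Proof.* The matrices $\tilde D:=fD_\theta$ and $\tilde N:=fN_\theta$ are polynomial, of degrees at most $n$ and $n-1$. By (6) and (18),
$$
f(\partial)\varepsilon_\theta=\tilde D(\partial)y-\tilde N(\partial)u. \tag{19}
$$
The left-hand side vanishes if and only if $\varepsilon_\theta=\Gamma\chi$ for some $\Gamma$.

If $\tilde DG=\tilde N$, then by (8) there is a polynomial matrix $R$ with $\tilde DC=R\,(sI-A)$ and $\tilde N=RB$. The right-hand side of (19) is then $R(\partial)(\dot x-Ax-Bu)=0$.

Conversely, suppose that (19) vanishes. Applying $a(\partial)$ and using $a(\partial)y=(aG)(\partial)u$, we see that the polynomial matrix $\tilde D\,(aG)-a\tilde N$ annihilates $u$. Its degree is less than $2n$, so it is zero by Assumption 2. ∎

### C. Controller Synthesis

**Algorithm 1** (Stabilization with the implicit model).

*Input:* the trajectory $(u,y)$ on $[0,t_{\tt D}]$.

1. *Filtering.* Simulate (6) from $\xi(0)=0$.
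2. *Regression.* By linear least squares, compute the affine set $\Theta$ of all $\theta$ such that each entry of $\varepsilon_\theta$ lies in the span of the entries of $\chi$.
3. *Selection.* Draw $\tilde\theta$ from a probability density on $\Theta$. Let $\tilde\Theta$ be the set of $\theta\in\Theta$ for which rows $2,\dots,p$ of $P_\theta$ and $P_{\tilde\theta}$ coincide.
4. *Hidden modes.* Let $\hat a$ be the monic element of least degree in the linear space $\{\det P_\theta:\theta\in\tilde\Theta\}$. Find $\theta\in\tilde\Theta$ that solves the linear equation $\det P_\theta=\hat a(s)(s+1)^\kappa$.
5. *Gain.* Set $C_\xi:=E_\theta^{-1}J_\theta$ and $A_\xi:=F_\xi+L_\xi C_\xi$. Solve
$$
\Sigma\succ0,\qquad A_\xi\Sigma+B_\xi Y+(A_\xi\Sigma+B_\xi Y)^\top\prec0, \tag{20}
$$
and set $K:=Y\Sigma^{-1}$.

*Output:* the controller formed by the filter (6) and $u=K\xi$.

**Theorem 3.** *With $\omega$ as in Lemma 5, the model (16) is universal and has at most $d^\star+8n(m+p)$ parameters. For noise-free data under Assumptions 1 and 2, with probability one in Step 3, all steps of Algorithm 1 are feasible and the resulting controller makes the origin $(x,\xi)=0$ globally exponentially stable.*

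*Proof.* Universality follows from Lemma 5 and (8), by choosing $P_\theta$ with rows in $\mathcal M_\pi$ and nonzero determinant, and $Q_\theta=P_\theta G$. The count follows from (17), (13) and $S\le nH_r$.

By Lemma 6, $\Theta=\{\theta:P_\theta G=Q_\theta\}$. By Lemma 5, rows $2,\dots,p$ of $P_\theta$ are assignable for some $\theta\in\Theta$. They are therefore assignable outside a proper algebraic subset of $\Theta$, and hence at $\tilde\theta$ with probability one.

On $\tilde\Theta$, the first row of $P_\theta$ ranges over all elements of $\mathcal M_\pi$ of degree at most $n$. Thus (15) shows that $\hat a=a$ and that Step 4 is feasible. Moreover, $\det E_\theta$ is the coefficient of $s^{n+\kappa}$ in $\det P_\theta$, so $\det E_\theta=1$.

By (18), the triple $(A_\xi,B_\xi,C_\xi)$ realizes $D_\theta^{-1}N_\theta=G$, and
$$
\det(sI-A_\xi)=\det(sI-F_\xi)\det D_\theta=a(s)\,(s+1)^\kappa\,\frac{f(s)^{m+p}}{f_1(s)\cdots f_p(s)}.
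$$
The minimal part of this realization has characteristic polynomial $a$, and the remaining factor is a Hurwitz polynomial. Hence $(A_\xi,B_\xi)$ is stabilizable. It follows that (20) is feasible and that $A_\xi+B_\xi K$ is Hurwitz.

In closed loop with the true plant, $y=C_\xi\xi+E_\theta^{-1}\varepsilon_\theta$, so
$$
\dot\xi=(A_\xi+B_\xi K)\xi+L_\xi E_\theta^{-1}\varepsilon_\theta .
$$
By Lemma 6, $\varepsilon_\theta\to0$ from every initial condition. Therefore $\xi$, $u$ and $y$ tend to zero, and so does $x$ by observability. Since the closed loop is linear and time-invariant, it is globally exponentially stable. ∎

**Remark 5.** Unlike the design of [10], Algorithm 1 fits a model before computing the gain. Our bounds concern the number of unknowns in such a model. They are not lower bounds on the controller order or on the size of the matrix inequality.

## VI. Numerical Comparison

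The table evaluates the above formulas, and involves no simulation. The first column has the dimensions of the example in [10].

| $(n,m,p)$ | $(3,2,2)$ | $(60,100,4)$ | $(100,20,20)$ |
|---|---:|---:|---:|
| Filter of [10], $np(m+p)$ | 24 | 24,960 | 80,000 |
| Filter of [12], $np(m+1)$ | 18 | 24,240 | 42,000 |
| Explicit minimum, $n(mp+1)$ | 15 | 24,060 | 40,100 |
| Implicit model of Lemma 2 | 20 | 12,980 | 11,080 |
| Lower bound in (13) | 12 | 11,540 | 4,000 |
| Dimension $n(m+p)$ | 12 | 6,240 | 4,000 |

The implicit construction brings no saving in the smallest case. In the second case, it is within 13% of the lower bound, which is almost twice the dimension of the set of plants.

## VII. Concluding Remarks

We studied the size of exact, linearly parameterized input–output models that cover all minimal MIMO plants of a given order. Explicit models, which include the canonical non-minimal realizations, need $n(mp+1)$ parameters. Implicit models need $nm\ln\min(n,p)+O(n(m+p))$, and this size is compatible with stabilization from noise-free data through Kreisselmeier's filter.

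When $\min(m,p)=1$, Theorems 1 and 2 give $d^\star=d^\star_{\rm e}=n(m+p)$. For $m,p\ge2$, the exact value of $d^\star$ remains open. So does the minimum for explicit models that are required to be stabilizable, since the common-denominator model need not have this property. The effect of noise on Algorithm 1 also remains to be studied.
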